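# One Inequality, Used Twice: A Short Convergence Proof for Federated Sparse Mixture-of-Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Tran et al. (2026) prove that federated fine-tuning of a Sparse Mixture-of-Experts (SMoE) model approaches a bias-dependent error floor at rate $\mathcal O(1/\sqrt{T\Gamma})$, where $T$ counts communication rounds and $\Gamma$ counts local steps. Their proof uses three lemmas, a cited quadratic-growth theorem, and integral estimates for an unrolled recursion. We give a short, self-contained proof based on one deterministic inequality. Applied to the zero vector, the inequality bounds the optimality gap in every round. Applied to the mean update, it gives a contraction. The first bound lets us ignore the first half of training, and on the second half the learning rate is constant up to a factor $\sqrt2$. We recover the same rate and the same floor, through an explicit bound that holds for all $T$ and $\Gamma$.

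## 1. Introduction

Under Top-$K$ routing, a client updates only the experts that it activates, so its stochastic gradient is biased. The main theorem of Tran et al. (2026, Theorem 4.1) quantifies the effect. Under a Polyak–Łojasiewicz (PL) condition, the expected optimality gap is at most a decaying **optimization error** plus a **bias error** determined by the bias at the optimum.

Their argument follows the gap from round $0$ to round $T$. This creates two difficulties:

1. **Learning rates of very different sizes.** Unrolling the recursion produces the sum $\sum_k k^{-1}e^{-c(\sqrt T-\sqrt k)}$, which needs its own lemma and several integral comparisons.
2. **Large early steps.** The first contraction factors can be negative, so the proof takes $\Gamma$ to be sufficiently large.

Both difficulties come from the early rounds, and those rounds need no analysis. The assumed bound on the gradients already implies that *the expected gap never exceeds the floor by more than $G^2/\mu'$*. We may therefore start at round $\lfloor T/2\rfloor$ and compare the gap with a single constant.

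Our contributions are as follows.

- We prove the theorem from one lemma, using only elementary calculus and Jensen's inequality. Table 1 lists what is removed.
- We obtain a bound for every $T,\Gamma\ge1$, with explicit constants and no separate term for the initial gap.
- We make explicit the conventions on which the original proof relies, and show by examples that they are needed (Appendix B).

| Aspect | Tran et al. (2026) | This paper |
|---|---|---|
| Bias and drift | Two lemmas, absorbed separately into the descent step | One inequality, then Jensen |
| Distance to the optimum | Cited theorem | Proved in a few lines |
| Early rounds | Tracked, with $\Gamma$ large | Skipped |
| Recursion | Unrolled into three terms, with a summation lemma and integrals | One constant subtracted from both sides |
| Conclusion | Asymptotic in $T$ | Explicit for all $T,\Gamma$ |

*Table 1: Comparison of the two proofs.*

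## 2. Preliminaries

The trainable parameters form a vector $\Theta\in\mathbb R^n$. Client $c$ has objective $F_c$ and weight $p_c\ge0$, with $\sum_cp_c=1$. The global objective $F=\sum_cp_cF_c$ attains its minimum at $\Theta^*$. We write $\Delta(\Theta)=F(\Theta)-F(\Theta^*)$.

**Definition 1 (Mean Sparse Gradient and Bias).** Let $g_c(\Theta)$ be the stochastic gradient of client $c$, with the blocks of inactive experts set to zero. Put
$$h_c(\Theta)=\mathbb E[g_c(\Theta)],\qquad h=\sum_cp_ch_c,\qquad B=\nabla F-h,\qquad b=\|B(\Theta^*)\|.$$
If $F$ has several minimizers, $b$ denotes the supremum of $\|B\|$ over them. We take $b<\infty$, since otherwise there is nothing to prove.

**Definition 2 (Federated Iteration).** Fix $\Theta^0$ and let $\eta_t=1/\sqrt{\Gamma(t+1)}$. Round $t$ consists of the updates
$$\Theta_c^{t,0}=\Theta^t,\qquad \Theta_c^{t,k+1}=\Theta_c^{t,k}-\frac{\eta_t}{\Gamma}\,g_c^{t,k}\quad(0\le k<\Gamma),\qquad \Theta^{t+1}=\sum_cp_c\Theta_c^{t,\Gamma}.$$
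Conditionally on all earlier steps, $g_c^{t,k}$ has mean $h_c(\Theta_c^{t,k})$.

This is the iteration analyzed by Tran et al. (2026, Appendix A.2), including their local rate $\eta_t/\Gamma$.

## 3. Convergence Analysis

### 3.1 Assumptions

**Assumption 1 ($L$-Smoothness).** The gradient $\nabla F$ is $L$-Lipschitz, with $L>0$.

This holds whenever every $F_c$ is $L$-smooth.

**Assumption 2 (PL Condition).** For some $\mu>0$, we have $\|\nabla F(\Theta)\|^2\ge2\mu\Delta(\Theta)$ for all $\Theta$.

**Assumption 3 (Bounded Gradients).** We have $\mathbb E\|g_c^{t,k}\|^2\le G^2$ for all $c,t,k$.

We need this bound only along the iterates. The variance bound and the gradient-divergence assumption of Tran et al. are not needed.

**Assumption 4 (Lipschitz Bias).** The bias $B$ is $L_B$-Lipschitz, each $h_c$ is $L_{\rm eff}$-Lipschitz with $L_{\rm eff}=L+L_B$, and
$$\mu':=\mu-\frac{4L_B^2}{\mu}>0.$$

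Tran et al. word this assumption for the aggregate bias. They apply it to each $h_c$, in exactly the form above, in the proof of their Lemma 1. Appendix B treats the aggregate-only wording: it makes the theorem trivial if gradients are bounded everywhere, and false if they are bounded only along the iterates.

### 3.2 Convergence Rate

**Theorem 3.1 (Explicit Convergence Rate).** *Under Assumptions 1–4, for all integers $T,\Gamma\ge1$,*
$$\mathbb E[F(\Theta^T)]-F(\Theta^*)\le\underbrace{\frac{G^2}{\mu'}\left(\frac{L}{\sqrt{2T\Gamma}}+\frac{2L_{\rm eff}^2}{T\Gamma}+e^{-\frac{\mu'}2\sqrt{T/\Gamma}}\right)}_{\text{Optimization Error}}+\underbrace{\frac{2b^2}{\mu'}}_{\text{Bias Error}}.$$

The complete proof is in Appendix A. For all $T$ beyond a threshold depending only on $L,\mu',\Gamma$, the exponential is at most $L/\sqrt{T\Gamma}$. The parenthesis is then at most $2(L+L_{\rm eff}^2)/\sqrt{T\Gamma}$. This gives the original statement, with implied constant $2$.

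**Corollary 1 (Theorem 4.1 of Tran et al., 2026).** *Under Assumptions 1–4, with $B_{SMoE}=2b^2/\mu'$,*
$$\mathbb E[F(\Theta^T)]-F(\Theta^*)\le\mathcal O\!\left(\frac{G^2(L+L_{\rm eff}^2)}{\mu'\sqrt{T\Gamma}}\right)+B_{SMoE}.$$

Here $\mathcal O$ refers to $T\to\infty$, as in the original proof, which also discards an exponentially decaying term.

## 4. Related Work

The statement, including the constants $\mu'$ and $B_{SMoE}$, is due to Tran et al. (2026), and theirs is the only earlier proof of it that we know. The closest general analysis is by Ajalloeian and Stich (2020). They study constant-step SGD under the PL condition, with a bias bounded in terms of the gradient norm. The second half of the proof of our Lemma 1 adapts their descent calculation. Our bound on client drift is the usual one for local SGD (Stich, 2019).

It is known that the PL condition controls the distance to the minimizers (Karimi et al., 2016). The first half of the proof of Lemma 1 is the finite-dimensional form of the Ekeland-type argument for this fact (Ioffe, 2000; see also Liao et al., 2024). For unbiased SGD under strong convexity, Rakhlin et al. (2012) use bounded gradients to bound the initial error. We apply that idea in every round, to the excess over the bias floor.

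**Distinction from Chung-type Arguments.** One could shorten the original proof by citing the lemma of Chung (1954), or its non-asymptotic form in Jiang et al. (2024, Lemma 2.4). This moves the work into the citation. The latter lemma rests on a time-varying barrier, a convexity estimate and an integral test. Here it would also require a burn-in of order $\Gamma/\mu'^2$ rounds. Our argument needs none of these.

The two devices that we keep are known. A cut at $T/2$ appears inside the sum estimates of Moulines and Bach (2011) and of Tran et al. Comparison with a constant level appears in Jiang et al. (2024, Lemma 2.5). The simplification is that one inequality supplies both the contraction and the starting bound at the cut, so the weighted sum never arises.

## 5. Conclusion

The convergence theorem for federated SMoE fine-tuning follows from one inequality evaluated at two vectors. The proof uses no property of Top-$K$ routing beyond Assumptions 3 and 4, so it applies to any biased local gradient estimator that satisfies them.

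## Appendix A. Proofs

### A.1 Key Lemma

**Lemma 1 (Gap Bound in an Arbitrary Direction).** *Suppose that Assumption 2 holds, $B$ is $L_B$-Lipschitz, and $\mu'>0$. Then for all $\Theta,v\in\mathbb R^n$,*
$$\mu'\Delta(\Theta)-2b^2\le\langle\nabla F(\Theta),v\rangle+\|v-h(\Theta)\|^2.\tag{1}$$

*Proof.* Put $s=\|\nabla F(\Theta)\|$ and $\varphi=\sqrt{2\mu\Delta}$. The PL condition gives $\varphi(\Theta)\le s$. It also gives $\|\nabla\varphi\|=\mu\|\nabla F\|/\varphi\ge\mu$ wherever $\Delta>0$.

For $0<\lambda<\mu$, the continuous coercive function $z\mapsto\varphi(z)+\lambda\|z-\Theta\|$ has a minimizer $y$. If $\Delta(y)>0$, moving from $y$ along $-\nabla\varphi(y)$ would lower the first term at rate at least $\mu$ and raise the second at rate at most $\lambda$, which is impossible. So $y$ minimizes $F$. Comparison with $z=\Theta$ gives $\lambda\|y-\Theta\|\le s$, and hence $\|B(\Theta)\|\le b+L_Bs/\lambda$. Letting $\lambda\uparrow\mu$ yields $\|B(\Theta)\|\le b+L_Bs/\mu$.

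Now put $d=\|v-h(\Theta)\|$. Since $\nabla F-v=B+(h-v)$,
$$s^2-2\langle\nabla F(\Theta),v\rangle\le\|\nabla F(\Theta)-v\|^2\le\Big(b+\frac{L_B}{\mu}s+d\Big)^2\le4b^2+\frac{4L_B^2}{\mu^2}s^2+2d^2.$$
Rearranging gives $\frac{\mu'}{2\mu}s^2-2b^2\le\langle\nabla F(\Theta),v\rangle+d^2$. Finally, use $s^2\ge2\mu\Delta(\Theta)$. $\square$

### A.2 Proof of Theorem 3.1

*Proof.* We may assume that $F$ is not constant. Then the standard inequalities $2\mu\Delta\le\|\nabla F\|^2\le2L\Delta$ give $\mu'\le\mu\le L\le L_{\rm eff}$. All expectations below are finite, because the iterates are square integrable and $F$ is smooth.

Fix $T$ and set
$$a_t=\mu'\,\mathbb E\Delta(\Theta^t)-2b^2,\qquad \eta=\sqrt{\frac2{T\Gamma}},\qquad q=\frac{L\eta}2+L_{\rm eff}^2\eta^2.$$
The theorem asserts that $a_T\le qG^2+G^2e^{-\frac{\mu'}2\sqrt{T/\Gamma}}$.

**First use: the zero vector.** Since $h(\Theta^t)$ is the conditional mean of $\sum_cp_cg_c^{t,0}$, inequality (1) with $v=0$ and Jensen's inequality give
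$$a_t\le\mathbb E\|h(\Theta^t)\|^2\le G^2\qquad\text{for every }t.\tag{2}$$
This proves the theorem if $q\ge1$. So assume $q<1$, in which case $\mu'\eta\le L_{\rm eff}\,\eta<1$.

**Second use: the mean update.** Let $\lfloor T/2\rfloor\le t<T$, so that $1/\sqrt{T\Gamma}\le\eta_t\le\eta$. Define the averages
$$U=\sum_{c,k}\frac{p_c}{\Gamma}\,g_c^{t,k},\qquad v=\sum_{c,k}\frac{p_c}{\Gamma}\,h_c(\Theta_c^{t,k}).$$
Then $\Theta^{t+1}=\Theta^t-\eta_tU$. A client takes at most $\Gamma$ steps, each of root-mean-square length at most $\eta G/\Gamma$, so $\mathbb E\|\Theta_c^{t,k}-\Theta^t\|^2\le\eta^2G^2$. By Jensen's inequality and Assumptions 3 and 4,
$$\mathbb E\|U\|^2\le G^2,\qquad\mathbb E\|v-h(\Theta^t)\|^2\le L_{\rm eff}^2\eta^2G^2.$$
Conditioning each term of $U$ on the earlier steps, and then applying (1), gives
$$\mathbb E\langle\nabla F(\Theta^t),U\rangle=\mathbb E\langle\nabla F(\Theta^t),v\rangle\ge a_t-L_{\rm eff}^2\eta^2G^2.$$
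Smoothness now yields
$$a_{t+1}\le a_t-\mu'\eta_t\Big(\mathbb E\langle\nabla F(\Theta^t),U\rangle-\frac{L\eta_t}2\,\mathbb E\|U\|^2\Big)\le a_t-\mu'\eta_t(a_t-qG^2).$$
Equivalently,
$$a_{t+1}-qG^2\le(1-\mu'\eta_t)(a_t-qG^2).\tag{3}$$

**Conclusion.** Inequality (3) applies to at least $T/2$ consecutive rounds, and each factor $1-\mu'\eta_t$ lies in $[0,e^{-\mu'/\sqrt{T\Gamma}}]$. At $t=\lfloor T/2\rfloor$, inequality (2) gives $a_t-qG^2\le G^2$. Therefore
$$a_T-qG^2\le G^2e^{-\frac{\mu'}2\sqrt{T/\Gamma}}.\qquad\square$$

## Appendix B. Discussion and Limitations

The proof above does not depend on this appendix. The following observations explain our reading of the original statement.

**Gradients bounded everywhere.** Suppose that $\mathbb E\|g_c(\Theta)\|^2\le G^2$ for every $\Theta\in\mathbb R^n$. Then $\|h\|\le G$ and $b\le G$, so (1) with $v=0$ gives $\sup\Delta\le3G^2/\mu'$. Smoothness and the PL condition also give
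$$\Delta\big(\Theta+\nabla F(\Theta)/L\big)\ge\Delta(\Theta)+\frac{\|\nabla F(\Theta)\|^2}{2L}\ge\Big(1+\frac\mu L\Big)\Delta(\Theta).$$
Hence $\sup\Delta=0$. Under this reading the theorem holds trivially, with no Lipschitz condition on the individual $h_c$. This is why Assumption 3 concerns only the iterates. The conflict between globally bounded gradients and growth conditions is known (Nguyen et al., 2018; Karimi et al., 2026).

**The clientwise condition cannot be dropped.** Take $n=1$, $\Gamma=2$, $\Theta^0=1$, and three equally weighted clients with $F_c(\theta)=w_c\theta^2/2$, where $(w_1,w_2,w_3)=(6,-6,3)$. Client 3 always uses its exact gradient. Clients 1 and 2 use theirs when $\theta\ge1$, and are masked to zero otherwise. Then $F=\theta^2/2$ and $B\equiv0$.

Write $\alpha=\eta_t/2$. A round started at $\theta\ge1$ ends at
$$\theta^+=\begin{cases}\theta(1+15\alpha^2)&\text{if }\theta(1-6\alpha)<1,\\[2pt] \theta(1-2\alpha+27\alpha^2)&\text{if }\theta(1-6\alpha)\ge1.\end{cases}$$
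In both cases $\theta^+\ge1$. Once $\alpha\le2/27$, the first case gives $\theta^+<2$ and the second gives $\theta^+\le\theta$. The iterates are therefore bounded, and Assumption 3 holds for some $G$. Yet the gap stays at least $1/2$ while $b=0$.

**Several minimizers.** The original statement refers to a single global optimum, and its proof replaces $\Theta^*$ by the minimizer nearest to the current iterate. Our definition of $b$ covers both uses. An arbitrary fixed minimizer would not suffice. For example, take one client with $F=\theta_1^2/2$ on $\mathbb R^2$ and $g=(\theta_1-\theta_2/4,\,0)$. Here $\mu=1$, $L_B=1/4$, and $B$ vanishes at the minimizer $(0,0)$. The iteration started at $(1,4)$ never moves and has gap $1/2$.

**The rate is not uniform in $\Gamma$.** Take one client with $F=\theta^2/2$, exact gradients and $\Theta^0=1$, so that $G=1$ and $b=0$. In $T$ rounds the iterate moves by at most $\sum_{t<T}\eta_t\le2\sqrt{T/\Gamma}$. For fixed $T$, the gap thus tends to $1/2$ as $\Gamma\to\infty$. The exponential term in Theorem 3.1 therefore cannot be deleted, and the threshold for $T$ in Corollary 1 must depend on $\Gamma$.
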